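# On the Order in Which KRR Learns Eigenfunctions: Sharp Exponents on Cubes, Tori and Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far kernel ridge regression (KRR) can depart from learning eigenfunctions in the order of their eigenvalues. We consider invariant kernels, uniform inputs and noiseless labels, with any ridge and no assumption on eigenvalue decay. Suppose a target is learned from $n$ samples. Then every target higher in the spectrum is learned from $O(n^2\log n)$ samples, and an inner product kernel on the hypercube attains this bound. On tori the optimal exponent drops from $2$ to $4/3$. On spheres of any fixed dimension at least two, it drops to $1$. Consequently, on these spheres the effective dimension gives the sample complexity of every eigenfunction of every inner product kernel, up to a subpolynomial factor. The proofs split a random kernel matrix into nearly orthogonal clusters of bounded size.

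## 1 Introduction

This paper asks what the position of a learning target in the kernel spectrum says about the number of samples KRR needs. Liu, Fokoue, Lange and Krutz (2026) bound the error of noiseless KRR using eigenvalues, alignments and eigengaps, without Gaussian assumptions. They conclude that top and isolated eigendirections generalize best, and they leave the sharpening of their bound open. Formulas based on Gaussian features also order the eigendirections by eigenvalue (Bordelon et al., 2020; Jacot et al., 2020; Simon et al., 2023).

We find the strongest valid form of this ordering for invariant kernels on uniform inputs. These include all inner product kernels on hypercubes and spheres. The answer depends on the geometry of the input space.

The ordering can fail because of coincidences in the sample. Two points on which the leading features almost agree isolate a trailing feature, which KRR then learns early. On a hypercube such agreement can be exact. On a circle it is only approximate, and the gain is smaller. On higher-dimensional spheres, no configuration of points gives a polynomial gain.

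### 1.1 Problem Setup

A compact group $G$ acts continuously and transitively on a compact metric space $\mathcal X$, with invariant probability measure $\mu$. The kernel $\mathrm k$ is real, continuous, positive semidefinite and $G$-invariant. Its RKHS is $\mathbb H$. Its integral operator $T$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\psi_i$. Unmarked norms and inner products of functions on $\mathcal X$ refer to $L^2(\mu)$.

A *target* is a function $f$ with $\|f\|=1$. Given independent points $x_1,\dots,x_n\sim\mu$ and labels $y=f(X)$, KRR with ridge $z\ge0$ returns
$$\hat f=\sum_i\alpha_i\mathrm k(\cdot,x_i),\qquad \alpha=(K_n+zI)^{+}y,$$
where $K_n$ is the kernel matrix and $+$ denotes the pseudoinverse. The generalization error is $\mathcal E_{ge}=\|f-\hat f\|^2$. The sample complexity is
$$N(f)=\min\{n\ge1:\ \mathbb P(\mathcal E_{ge}\le 1/4)\ge1/2\}.$$

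Fix a level $0<\lambda\le\lambda_1$. A target is *top* if it lies in the span of the eigenfunctions with $\lambda_i\ge\lambda$. It is *trailing* if it is orthogonal to those with $\lambda_i>\lambda$. Throughout Section 2, $g$ is top and $f$ is trailing.

| Notation | Meaning |
|---|---|
| $M=\sum_i\min(1,\lambda_i/\lambda)\ge1$ | Effective dimension at level $\lambda$ |
| $\kappa=\mathrm k(x,x)=\sum_i\lambda_i$ | Kernel diagonal |
| $\mathbb T^m$ | Torus, with $G$ the translations |
| $S^m\subset\mathbb R^{m+1}$ | Sphere, with $G$ the orthogonal group |
| $\lesssim$ | Inequality up to a constant depending only on parameters declared fixed |

Implied constants never depend on the kernel, the targets, $\lambda$ or $z$.

## 2 Main Results

### 2.1 Summary of Results and Contributions

A standard argument gives $N(g)\lesssim M\log(2M)+z/\lambda$. The main work is to determine how early a trailing target can be learned. With $n=N(f)$, the results are as follows.

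| Input space | Lower bound on $n$ | Upper bound on $N(g)$ | Sharpness |
|---|---|---|---|
| Any | $M^{1/2}$ | $n^2\log(2n)$ | Up to a constant, on hypercubes |
| $\mathbb T^m$ | $M^{3/4-o(1)}$ | $n^{4/3+o(1)}$ | In the exponent, on the circle |
| $S^m$, fixed $m\ge2$ | $M^{1-o(1)}$ | $n^{1+o(1)}$ | In the exponent |

We also show that a ridge $0<z\le\kappa$ limits $N(g)/N(f)$ to order $\sqrt{\kappa/z}\,\log(2n)$. This is sharp apart from the logarithm.

#### 2.1.1 Comparison to Previous Work

1. In our examples, the target that is learned polynomially later has both the larger eigenvalue and the larger eigengap. So the bound of Liu et al. (2026) cannot be sharpened into a constant-factor error formula that decreases in these two quantities.
2. The eigenlearning equations (Simon et al., 2023) predict that an eigenfunction with eigenvalue $\lambda$ is half learned at $n\asymp M+z/\lambda$. We prove the exponent in this prediction for all inner product kernels on $S^m$, $m\ge2$. We also find its exact worst-case failure on cubes and tori.
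3. The lower bound of Lavie and Ringel (2024) has order $z/\lambda$ and vanishes without a ridge. The smallest-eigenvalue bound of Barzilai and Shamir (2024) needs no ridge, but requires a tail of effective rank at least of order $n^2$. Their argument underlies our $\sqrt M$ bound. We show that this square root is optimal in general, and we go beyond it on tori and spheres.

### 2.2 Eigen-characterization of the Sample Size

For any target $u\in\mathbb H$, the residual is $h=u-\hat u=z(S+z)^{-1}u$, where $S=\sum_i\mathrm k_{x_i}\otimes\mathrm k_{x_i}$. When $z=0$, it is the projection of $u$ onto $\ker S$. In both cases,
$$\|h\|_{\mathbb H}^2\le\langle h,u\rangle_{\mathbb H}\le\|u\|_{\mathbb H}^2,\qquad \sum_ih(x_i)^2\le z\langle h,u\rangle_{\mathbb H}.\tag{1}$$
The following consequence is standard; compare Bach (2017).

**Proposition 1.** $N(g)\lesssim M\log(2M)+z/\lambda$.

*Proof.* Put $\tau=\lambda/8$ and $v(x)=(\sqrt{\lambda_i/(\lambda_i+\tau)}\,\psi_i(x))_i$. Let $\Sigma=\mathbb Evv^\top$, so $8/9\le\|\Sigma\|\le1$. By invariance, $\|v(x)\|^2=\operatorname{Tr}\Sigma\le8M$ for all $x$.

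We use the matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). For independent centered symmetric $Z_i$ with $\|Z_i\|\le b$ and $\sum\mathbb EZ_i^2\preceq V$, and for $t\ge\|V\|^{1/2}+b/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Z_i\big)\ge t\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$
Apply it to $Z_i=(\Sigma-v(x_i)v(x_i)^\top)/n$ with $b=8M/n$, $V=b\Sigma$ and $t=1/2$, first on finitely many coordinates and then in the limit. For $n\ge CM\log(2M)$, with probability at least $1/2$,
$$\|h\|^2\le\frac1n\sum_ih(x_i)^2+\frac12\big(\|h\|^2+\tau\|h\|^2_{\mathbb H}\big)\quad\text{for all }h\in\mathbb H.$$
Since $\|g\|_{\mathbb H}^2\le1/\lambda$, (1) gives $\mathcal E_{ge}\le2z/(n\lambda)+1/8$. ∎

For lower bounds, define
$$A_n(u)=\lambda\,u(X)^\top(K_n+zI)^{-1}u(X),$$
with value $\infty$ if the matrix is singular. By the Schur complement formula, adding sample points cannot decrease $A_n(u)$.

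**Lemma 1.** If $\mathbb P(A_n(u)\ge1/2)\le1/5$ whenever $\|u\|\le1$, then $N(f)>n$.

*Proof.* We have $\|Tf/\lambda\|\le1$. When $K_n+zI$ is invertible, Cauchy–Schwarz gives
$$\langle f,\hat f\rangle=(Tf)(X)^\top(K_n+zI)^{-1}f(X)\le\sqrt{A_n(f)A_n(Tf/\lambda)}.$$
So with probability at least $3/5$ we have $\langle f,\hat f\rangle<1/2$, and hence $\mathcal E_{ge}>1/4$. Monotonicity covers all smaller sample sizes. ∎

We next flatten the top of the spectrum. Let
$$q(x,x')=\frac1M\sum_i\min(1,\lambda_i/\lambda)\,\psi_i(x)\psi_i(x'),$$
with kernel matrix $Q_n$. This kernel is invariant. Any real or complex feature map $\phi$ of $q$ satisfies
$$\|\phi(x)\|=1,\qquad\int\phi\phi^*\,d\mu\preceq\frac IM,\qquad\text{and}\qquad K_n\succeq\lambda MQ_n.\tag{2}$$

**Proposition 2.** $N(f)\gtrsim z/\lambda+\sqrt M+M\min(1,\sqrt{z/\kappa})$.

*Proof.* Each term follows from Lemma 1 and Markov's inequality. For the first, $\mathbb EA_n(u)\le\lambda n/z$.

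For the second, write $Q_n=I+E$. By (2), $\mathbb E\|E\|_F^2\le n^2/M$. On the event $\|E\|\le1/2$, we have $A_n(u)\le2\|u(X)\|^2/M$.

For the third, separate the eigenvalues of $E$ at $-1/2$ to get
$$\lambda(K_n+zI)^{-1}\preceq\frac2MI+\frac{4\lambda}zE^2.$$
Expanding the square gives $\mathbb E\|Eu(X)\|^2\le n^2/M+n^3/M^2$. Since $\lambda M\le\kappa$, for $n\le M$ we obtain $\mathbb EA_n(u)\le2n/M+8\kappa n^2/(zM^2)$. ∎

### 2.3 Cluster Decomposition of the Kernel Matrix

Beyond $n=\sqrt M$, the matrix $Q_n$ may have very small eigenvalues. We now give a condition under which they all come from small groups of points. Assume that $\mu$ has no atoms. Fix $\delta>0$ and put $\eta=M^{-\delta/2}$.

For a finite set $B\subset\mathcal X$, let $P_B$ be the projection onto the span of $\phi(B)$. Let $\epsilon_B\in[0,1]$ be the least eigenvalue of its Gram matrix $Q_B$, and set
$$w_B=\min\{1,1/(M\epsilon_B)\}.$$
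Since $\epsilon_BP_B\preceq\sum_{x\in B}\phi(x)\phi(x)^*$, averaging over $G$ gives
$$\int_GP_{\gamma B}\,d\gamma\preceq|B|\,w_BI.\tag{3}$$

Disjoint sets $B,B'$ *touch* if $\operatorname{Tr}(P_BP_{B'})\ge\eta$. On spheres we will also let them touch if a point of $B$ is "close" to a point of $B'$, for an invariant notion of closeness. In either case, touching is invariant and persists when the sets grow.

A *cluster* is defined recursively: it is a singleton or the union of two touching clusters.

Every finite set has a unique partition into pairwise non-touching clusters, which we call its *blocks*. For existence, start from any partition into clusters and merge touching parts until none remain. For uniqueness, induction on size shows that every cluster inside the set lies within one part of any such partition.

Let $\nu_a$ be the measure $(2n)^a\mu^{\otimes a}/a!$ restricted to clusters of size $a$, with total mass $|\nu_a|$. Put
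$$W_a=\int w_B\,d\nu_a,\qquad\Pi_a=\int P_B\,d\nu_a.$$
Then $\Pi_a\preceq aW_aI$ by (3), and $|\nu_a|\le MW_a$.

**Lemma 2.** Fix $j$ and $\delta$. Suppose $n\ge20$, $W_a\lesssim\eta$ for $a\le j$, and $|\nu_a|\lesssim\eta$ for $j<a\le2j$. If $M$ is sufficiently large, then $N(f)>n$.

*Proof.* Let $\Xi$ be a Poisson process of intensity $2n\mu$. It has at least $n$ points with probability at least $9/10$. By Lemma 1 and monotonicity, it suffices to show that $A(u)$, computed on $\Xi$, tends to zero in probability as $M\to\infty$, uniformly over $\|u\|\le1$.

A cluster of size greater than $j$ contains one of size in $(j,2j]$, found by repeatedly passing to the larger half. So with probability $1-O(\eta)$, all blocks of $\Xi$ have size at most $j$.

Let $\mathcal C$ be the family of blocks of size at most $j$. Put $\nu=\sum_{a\le j}\nu_a$ and $\Pi=\sum_{a\le j}\Pi_a$, so $\|\Pi\|\lesssim\eta$. The Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that, for $\Psi\ge0$,
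$$\mathbb E\sum_{B\subset\Xi,\ |B|=a}\Psi(B,\Xi\setminus B)=\frac{(2n)^a}{a!}\int\mathbb E\,\Psi(B,\Xi)\,d\mu^{\otimes a}(B).$$
By uniqueness, removing a block leaves the other blocks unchanged. Therefore
$$\mathbb E\sum_{B\in\mathcal C}\Psi(B,\mathcal C\setminus\{B\})\le\int\mathbb E\,\Psi(B,\mathcal C)\,d\nu(B).\tag{4}$$

*Overlap of one block with the others.* Let $\beta_B=\sum_{B'\in\mathcal C\setminus\{B\}}\operatorname{Tr}(P_BP_{B'})$. Distinct blocks do not touch, so each summand equals $t(B,B')=\min\{\eta,\operatorname{Tr}(P_BP_{B'})\}$. For $e\ge1$,
$$\int t(B,B')^e\,d\nu(B')\le\eta^{e-1}j\|\Pi\|\lesssim\eta^e.$$
Fix an integer $p\ge1$. Expand $\beta_B^p$, group equal blocks, and apply (4) once for each distinct block. This gives
$$\mathbb E\sum_{B\in\mathcal C}\beta_B^p\lesssim|\nu|\eta^p\lesssim M\eta^p.\tag{5}$$

*Near orthogonality.* Let the columns of $U_B$ be an orthonormal basis of the range of $P_B$. Put $U=[U_B]_{B\in\mathcal C}$ and $D=U^*U-I$. Singling out a block $B$, write
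$$D=\begin{pmatrix}0&b^*\\ b&D'\end{pmatrix},\qquad\|b\|_F^2=\beta_B.$$
The upper left block of $D^{2p}$ is a sum of at most $4^p$ products $\prod_{l=1}^rb^*D'^{e_l}b$ with $\sum e_l=2p-2r$. Define the measure $\sigma(\cdot)=\operatorname{Tr}(b^*\mathbf 1_{(\cdot)}(|D'|)b)$, which has mass $\beta_B$. By Hölder's inequality, the trace of each product is at most
$$\prod_l\int t^{e_l}d\sigma\le\beta_B^{r-1}\int t^{2p-2r}d\sigma\le\beta_B^p+\operatorname{Tr}(b^*D'^{2p-2}b).$$

Let $\mathfrak m_p=\mathbb E\operatorname{Tr}D^{2p}$, which is finite because $\|D\|\le|\Xi|$. By (4),
$$\mathbb E\sum_B\operatorname{Tr}(b^*D'^{2p-2}b)\le\mathbb E\operatorname{Tr}(\Pi UD^{2p-2}U^*)\le\|\Pi\|\,\mathbb E\operatorname{Tr}\big(D^{2p-2}(I+D)\big).$$
Using $I+D\preceq2I+D^2$ and (5), we get
$$\mathfrak m_p\lesssim M\eta^p+\eta(\mathfrak m_{p-1}+\mathfrak m_p).$$
Since $\mathfrak m_0\le2n=|\nu_1|\lesssim M$, induction gives $\mathfrak m_p\lesssim M\eta^p$ for large $M$. Taking $p>2/\delta$ shows that $\|D\|\le1/2$ with probability $1-o(1)$.

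*The quadratic form.* On these events, $Q_\Xi\succeq\frac12\bigoplus_BQ_B$. By (2),
$$A(u)\le2\sum_{B\in\mathcal C}\frac{\|u(B)\|^2}{M\epsilon_B},$$
where a term with $\epsilon_B=0$ is infinite. By (4) and averaging over $G$,
$$\mathbb E\sum_{B\in\mathcal C}\min\Big\{1,\frac{\|u(B)\|^2}{M\epsilon_B}\Big\}\le j\sum_{a\le j}W_a=o(1).$$
Markov's inequality completes the proof. ∎

### 2.4 Generalization Bounds on Tori

On $\mathbb T^m$, we have $q(x,x')=\sum_\chi\mathsf p_\chi\chi(x-x')$, where $\mathsf p$ is a probability measure on characters with atoms at most $1/M$. Take $\phi(x)\in L^2(\mathsf p)$ to be the function $\chi\mapsto\chi(x)$.

**Lemma 3.** Let $\mathsf p$ be any such measure, and let $\mathcal V\subset L^2(\mathsf p)$ have dimension $b\in\{1,2\}$. Assume $M\ge2$ if $b=1$, and $M\ge8$ if $b=2$. For $0<t\le1/2$,
$$\mu\{x:\operatorname{dist}(\phi(x),\mathcal V)\le t\}\lesssim t^{1/b}/M.$$

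*Proof.* Call this set $\mathcal S$. By (2) and Markov's inequality, $\mu(\mathcal S)\le4b/(3M)$. We may therefore assume that $t$ is small.

*Case $b=1$.* The function
$$\rho(x,x')=\|P_{\{x\}}-P_{\{x'\}}\|=\sqrt{1-|\langle\phi(x),\phi(x')\rangle|^2}$$
is a continuous invariant pseudometric, and $\mathcal S$ lies in a $\rho$-ball of radius $2t$. A ball of radius $1/2$ has measure at most $4/(3M)<1$. By connectedness, $\rho(0,\cdot)$ therefore takes every value in $[0,1/2]$.

Centers at distances $0,5t,10t,\dots$ from $0$ give $\gtrsim1/t$ disjoint balls of radius $2t$ inside a ball of radius $1/2$. They have equal measure, so $\mu(\mathcal S)\lesssim t/M$.

*Case $b=2$.* Choose $x_1,x_2\in\mathcal S$ maximizing $|\det(P_{\mathcal V}\phi(x_1),P_{\mathcal V}\phi(x_2))|$. If the maximum is zero, the first case applies. Otherwise Cramer's rule gives, for each $x\in\mathcal S$, coefficients $|a_1|,|a_2|\le1$ with
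$$\|\phi(x)-a_1\phi(x_1)-a_2\phi(x_2)\|\le3t.\tag{6}$$

Regard $\omega=\chi(x_2-x_1)$ as a random variable under $\mathsf p$. Put
$$r=\rho(x_1,x_2)=\sqrt{1-|\mathbb E\omega|^2}>0,\qquad s^2=\min_{|\zeta|=1}\operatorname{Var}\operatorname{Re}(\zeta\omega).$$
Characters have modulus one, so (6) implies $\big\||a_1+a_2\omega|^2-1\big\|_{L^2(\mathsf p)}\le9t$. Taking standard deviations gives $2|a_1a_2|s\le9t$. Also $\max|a_i|\ge1/4$ by (6).

Suppose $s\ge r\sqrt t$. Then $r\min|a_i|\le18\sqrt t$, so $x$ is within $\rho$-distance $21\sqrt t$ of $x_1$ or $x_2$. The first case gives the bound.

Suppose instead $s<r\sqrt t$. For the minimizing $\zeta$, write $\zeta\omega=e^{i\vartheta}$ and $c=\mathbb E\cos\vartheta$, so $\sqrt{1-c^2}\ge r$. With probability at least $3/4$, we have $|\cos\vartheta-c|\le2s$. On this event,
$$\big||\sin\vartheta|-\sqrt{1-c^2}\big|\le4s/r.$$
Thus $\omega$ is within $6\sqrt t$ of a constant on a set of probability at least $1/4$. Condition $\mathsf p$ on this set. The new atoms are at most $4/M$. By (6), in the new feature space, $\phi(x)$ is within $12\sqrt t$ of the line through $\phi(x_1)$ for every $x\in\mathcal S$. The first case applies again. ∎

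**Proposition 3.** Fix $0<\delta<1/4$. On every torus, $N(f)\gtrsim M^{3/4-\delta}$.

*Proof.* We may assume $M$ is large. Take $n=\lfloor M^{3/4-\delta}\rfloor$ and put $V_a=\int\sqrt{w_B}\,d\nu_a$. Then $W_a\le V_a\le|\nu_a|$. The average in (3) has trace at most $|B|$, so $\|\Pi_a\|_F\le aV_a$.

Let $|B|=b\le2$. The points touching $B$ have measure at most $b/(M\eta)$. For fixed $0<s<1/b$, Lemma 3 then gives
$$\int_{x\text{ touches }B}\operatorname{dist}(\phi(x),\operatorname{span}\phi(B))^{-s}\,d\mu(x)\lesssim\frac1{M\eta}.$$
A cluster of size $a\in\{2,3\}$ is built by adding one touching point at a time. Its Gram determinant is the product of the successive squared distances, and $\epsilon_B\ge\det Q_B/9$. Use $\sqrt{w_B}\le(M\epsilon_B)^{-s/2}$ with $s=1/(a-1)-\delta$ to obtain
$$V_a\lesssim n^a(M\eta)^{1-a}M^{-s/2}\lesssim M^{-\delta}\qquad(a=2,3).$$
Also $W_1=2n/M\lesssim\eta$ and $|\nu_3|\lesssim n^3/(M\eta)^2$.

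The recursive definition of a cluster gives
$$|\nu_a|\le\frac1\eta\sum_{b=1}^{a-1}\operatorname{Tr}(\Pi_b\Pi_{a-b})\lesssim\frac1\eta\Big(\frac nM|\nu_{a-1}|+\sum_{b=2}^{a-2}V_bV_{a-b}\Big).$$
Hence $|\nu_4|\lesssim n^4/(M\eta)^3+M^{-2\delta}/\eta\lesssim M^{-\delta}$. The same inequality then gives $|\nu_5|,|\nu_6|\lesssim M^{-\delta}$. Apply Lemma 2 with $j=3$. ∎

### 2.5 Generalization Bounds on Spheres

Fix $m\ge2$. Let $\mathcal H_\ell$ be the complex spherical harmonics of degree $\ell$ on $S^m$. Let $Z_\ell$ be their zonal kernel, normalized by $Z_\ell(x,x)=1$, with feature map $\phi_\ell$. Write $d(x,x')$ for the geodesic distance from $x$ to the nearer of $\pm x'$. Integrals over $S^{m-1}$ use the uniform probability measure.

We use three classical facts (Szegő, 1975, Chapters 7–8; Dai and Xu, 2013, Chapter 1).

**(F1) Separation of variables.** In polar coordinates $x=\exp_p(\vartheta\omega)$ about $p$, the elements of $\mathcal H_\ell$ are exactly the sums
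$$u=\sum_{s\le\ell}\sin^s\!\vartheta\;R_{\ell,s}(\cos\vartheta)\,Y_s(\omega).$$
Here $Y_s$ is any harmonic of degree $s$ on $S^{m-1}$. The Gegenbauer polynomial $R_{\ell,s}$ has degree $\ell-s$ and satisfies $R_{\ell,s}(1)=\max_{[-1,1]}|R_{\ell,s}|=1$.

**(F2) Asymptotics.** As $\ell\to\infty$, locally uniformly in $x,y\in\mathbb R^m$,
$$Z_\ell(\exp_p(x/\ell),\exp_p(y/\ell))\to\int_{S^{m-1}}e^{i\xi\cdot(x-y)}d\xi.$$
Moreover, $Z_\ell(x,x')\to0$ whenever $\ell d(x,x')\to\infty$.

**(F3) Harmonics on $S^{m-1}$.** Those of degree $s$ are spanned by the functions $(\zeta\cdot\omega)^s$ with $\zeta\in\mathbb C^m\setminus\{0\}$ and $\zeta\cdot\zeta=0$. The integral operator with kernel $e^{i\xi\cdot\omega}$ multiplies them by a nonzero multiple of the Bessel value $J_{s+m/2-1}(1)>0$.

Bernstein's inequality for trigonometric polynomials gives $R_{\ell,s}(\cos\vartheta)\ge1-\ell^2\vartheta^2/2$. Let $u_{<b}$ be the sum of the terms with $s<b$ in (F1), and let $|u|_{p,r}$ be the supremum of $|u|$ on the cap of radius $r$ about $p$. The $s$-th term is $O((1+s)^m|u|_{p,r})$ on the boundary of that cap. Comparing radii and summing over $s\ge b$ gives, for fixed $b$,
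$$|u-u_{<b}|_{p,\rho}\lesssim(\rho/r)^b|u|_{p,r}\qquad(4\rho\le r\le1/\ell).\tag{7}$$

**Lemma 4.** Fix $m\ge2$ and $a$. For all sufficiently large $\ell$, all points $x_i$ and all coefficients $\alpha_i$,
$$\Big\|\sum_{i=1}^a\alpha_i\phi_\ell(x_i)\Big\|\gtrsim|\alpha_1|\prod_{i=2}^a\min\{1,\ell d(x_1,x_i)\}.$$

*Proof.* Suppose the ratio of the two sides tends to zero along a sequence with $\ell\to\infty$. We pass to subsequences freely. After merging or deleting points, we may assume all $\alpha_i$ and all $d_{ij}=d(x_i,x_j)$, $i\ne j$, are nonzero. We may also assume that all ratios among the $d_{ij}$ and $1/\ell$ converge in $[0,\infty]$. Since $\phi_\ell(-x)=\pm\phi_\ell(x)$, we can choose signs so that $d_{ij}$ is the geodesic distance whenever $\ell d_{ij}$ is bounded.

Write $\Lambda_Bu=\sum_{i\in B}\alpha_iu(x_i)$.

*Claim.* Let $B$ be a set of indices whose points have diameter $o(r)$, where $r\le1/\ell$. Let $p$ be one of its points. Then there are polynomials $F$ on $S^{m-1}$, of degree less than $|B|$, such that
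$$\Big|\Lambda_Bu-\int u(\exp_p(r\omega))F(\omega)\,d\omega\Big|\le o(\|F\|_2)\,|u|_{p,r}\qquad(u\in\mathcal H_\ell),\tag{8}$$
$$\|F\|_2\gtrsim|\alpha_i|\prod_{j\in B\setminus\{i\}}(d_{ij}/r)\qquad(i\in B).\tag{9}$$

We induct on $|B|$. For a singleton, take $F=\alpha_i/R_{\ell,0}(\cos r)$.

Otherwise let $\rho$ be the diameter. The relation $d_{ij}=o(\rho)$ splits $B$ into at least two classes $B_l$. Apply the claim to each at radius $\rho$, obtaining base points $p_l$ and polynomials $F_l$. With $\Gamma=\max_l\|F_l\|_2$, we have
$$|\Lambda_Bu|\lesssim\Gamma\,|u|_{p,2\rho}.\tag{10}$$
Dilate normal coordinates at $p$ by $1/\rho$. The $p_l$ converge to distinct points $q_l\in\mathbb R^m$, and the $F_l/\Gamma$ converge to polynomials $F_l^\infty$, not all zero. Define
$$\Lambda^\infty v=\sum_l\int v(q_l+\omega)F_l^\infty(\omega)\,d\omega.$$

Choose $l$ with $F_l^\infty\neq0$. By (F3), there are $e<|B_l|$ and an isotropic $\zeta$ with $\int(\zeta\cdot\omega)^eF_l^\infty\ne0$. After a small rotation of $\zeta$, the numbers $\zeta\cdot q_{l'}$ are also distinct. Hermite interpolation gives a polynomial $\Phi$ of degree less than $|B|$ such that:

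- $\Phi(t)-(t-\zeta\cdot q_l)^e$ vanishes to order $|B_l|$ at $\zeta\cdot q_l$;
- $\Phi$ vanishes to order $|B_{l'}|$ at $\zeta\cdot q_{l'}$ for each $l'\ne l$.

The polynomial $\Phi(\zeta\cdot x)$ is harmonic. Each $F_{l'}^\infty$ annihilates harmonics of degree at least $|B_{l'}|$, so $\Lambda^\infty$ is nonzero on it. Hence $\Lambda^\infty v\ne0$ for a homogeneous harmonic polynomial $v$ of some degree $s<|B|$. Put
$$u^\circ=\rho^{-s}\sin^s\!\vartheta\;R_{\ell,s}(\cos\vartheta)\,v(\omega)\in\mathcal H_\ell.$$
Since $\ell\rho\to0$, this function converges to $v$ in the dilated coordinates. Therefore $|\Lambda_Bu^\circ|\gtrsim\Gamma$.

By (F1), there is a polynomial $F$ of degree less than $|B|$ with
$$\int u(\exp_p(r\omega))F(\omega)\,d\omega=\Lambda_B(u_{<|B|})\qquad(u\in\mathcal H_\ell).$$
Testing on $u^\circ$ gives $\|F\|_2\gtrsim\Gamma(\rho/r)^{|B|-1}$. Now (7) and (10) give (8). The inductive bound (9), together with $d_{ij}\le\rho$, gives (9) for $B$. This proves the claim.

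*The scale $1/\ell$.* Partition all indices by the relation $d_{ij}=o(1/\ell)$, and apply the claim to each class with $r=1/\ell$. Again let $\Gamma=\max\|F_l\|_2$. By (9) and our assumption, $\|\sum\alpha_i\phi_\ell(x_i)\|=o(\Gamma)$.

Dilate by $\ell$ about the base point $p$ of a class attaining $\Gamma$. For fixed $y\in\mathbb R^m$, sum (8) over the classes with $u=Z_\ell(\cdot,\exp_p(y/\ell))$. Cauchy–Schwarz gives $\sum_i\alpha_iu(x_i)=o(\Gamma)$. By (F2), classes escaping to infinity contribute $o(\Gamma)$. The remaining classes have distinct limits $q_l$, and we obtain
$$\int e^{-i\xi\cdot y}\sum_le^{i\xi\cdot q_l}\tilde F_l(\xi)\,d\xi=0,\qquad\tilde F_l(\xi)=\int e^{i\xi\cdot\omega}F_l^\infty(\omega)\,d\omega.$$
As $y$ is arbitrary, $\sum_le^{i\xi\cdot q_l}\tilde F_l(\xi)=0$ on $S^{m-1}$. By (F3), the $\tilde F_l$ are polynomials on $S^{m-1}$, not all zero.

Restrict to a generic great circle. Some $\tilde F_l$ remains nonzero, and the $q_l$ project to distinct points $c_l$ of its plane, which we identify with $\mathbb C$. The identity becomes
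$$\sum_lL_l(w)\exp\big(i(\bar c_lw+c_l/w)/2\big)=0\qquad(|w|=1),$$
with Laurent polynomials $L_l$ that are not all zero. It extends analytically to all $w\neq0$. Along a generic ray to infinity, one nonzero term dominates the others exponentially. This is a contradiction. ∎

**Proposition 4.** Fix $m\ge2$ and $0<\delta<1$. On $S^m$, $N(f)\gtrsim M^{1-\delta}$.

*Proof.* Assume $M$ is large and take $n=\lfloor M^{1-\delta}\rfloor$, so $n/M\le\eta^2$. We have $q=\sum_\ell\mathsf p_\ell Z_\ell$ with $\sum\mathsf p_\ell=1$ and $\mathsf p_\ell\le\dim\mathcal H_\ell/M$. For $L=cM^{1/m}$ with $c$ small, the degrees $\ell\ge L$ carry mass at least $1/2$. For sets of any fixed size, Lemma 4 therefore gives
$$\frac1{\epsilon_B}\lesssim\Omega(B):=\sum_{x\in B}\ \prod_{x'\in B\setminus\{x\}}\max\{1,(Ld(x,x'))^{-2}\}.$$
Put $\tilde w_B=\min\{1,\Omega(B)/M\}$ and $\tilde W_a=\int\tilde w_B\,d\nu_a$, so $W_a\lesssim\tilde W_a$.

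Call two points *close* if $d(x,x')\le1/L$. Call a set *chained* if its closeness graph is connected. Chained sets are clusters. Since $m\ge2$,
$$\int_{d(x,x')\le1/L}\min\{M,(Ld(x,x'))^{-2}\}\,d\mu(x')\lesssim\frac{\log M}M.\tag{11}$$
To bound $\tilde w_B$, we may cap each factor of $\Omega$ at $M$. For the term indexed by $x$, choose a spanning tree containing all closeness edges at $x$. Sum over trees and integrate the leaves using (11). The chained sets of size $a$ then contribute $O(\eta^{2a}\log^{a-1}M)$ to $\tilde W_a$. The same count without weights shows that they contribute $O(M\eta^{2a})$ to $|\nu_a|$.

For a cluster that is not chained, start the merging procedure from its chained components and consider the last merge. It joins two clusters $B,B'$ with no close pair between them. Thus $\operatorname{Tr}(P_BP_{B'})\ge\eta$ and $\tilde w_{B\cup B'}\le\tilde w_B+\tilde w_{B'}$. Using $\|\Pi_b\|\lesssim\tilde W_b$, we get
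$$\tilde W_a\lesssim\eta^2+\frac1\eta\sum_{b=1}^{a-1}\tilde W_b\tilde W_{a-b}.$$
By induction, $\tilde W_a\lesssim\eta^2$ for every fixed $a$.

Integrating out the smaller cluster in the last merge also gives
$$|\nu_a|\lesssim M\eta^{2a}+\eta\max_{a/2\le b<a}|\nu_b|.$$
Starting from $|\nu_a|\lesssim M$, induction on $r$ yields $|\nu_a|\lesssim M\eta^r$ for fixed $a\ge2^r$. Choose an integer $r\ge1+2/\delta$ and apply Lemma 2 with $j=2^r$. ∎

### 2.6 Relation between Top and Trailing Targets

The preceding bounds combine into the main theorem.

**Theorem 1.** Let $g$ be top and $f$ be trailing at the same level, with $n=N(f)<\infty$. For every invariant kernel and every $z\ge0$:

1. On any input space, $N(g)\le Cn^2\log(2n)$.
2. On any torus, $N(g)\le C_\varepsilon n^{4/3+\varepsilon}$ for every $\varepsilon>0$.
3. On $S^m$ with $m\ge2$, $N(g)\le C_{m,\varepsilon}n^{1+\varepsilon}$ for every $\varepsilon>0$.
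4. If $z>0$, then $N(g)\le C(1+\sqrt{\kappa/z})\,n\log(2n)$ on any input space.

Part 1 is optimal up to the constant. The exponents in parts 2 and 3 are optimal. Part 4 is optimal up to the logarithm. In each case, optimality holds already for inner product kernels.

*Proof.* Proposition 2 gives $z/\lambda\lesssim n$, $M\lesssim n^2$ and $M\lesssim n(1+\sqrt{\kappa/z})$. In particular, $\log(2M)\lesssim\log(2n)$. Propositions 3 and 4 give $M\lesssim n^{4/3+\varepsilon/2}$ on tori and $M\lesssim n^{1+\varepsilon/2}$ on spheres. Substitute these bounds into Proposition 1.

Section 4 proves optimality for parts 1, 2 and 4. For part 3, let $f=g$ be an eigenfunction with eigenvalue $\lambda$, and let $M\to\infty$. ∎

**Corollary 1.** Fix $m\ge2$ and $\varepsilon>0$. For every inner product kernel on $S^m$ and every unit eigenfunction $\psi$ with eigenvalue $\lambda>0$,
$$M^{1-\varepsilon}+z/\lambda\ \lesssim\ N(\psi)\ \lesssim\ M\log(2M)+z/\lambda.$$

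*Proof.* The target is both top and trailing. Apply Propositions 1, 2 and 4. ∎

## 3 Related Work

The learnability $\langle f,\hat f\rangle$, and its use for lower bounds as in Lemma 1, come from Simon et al. (2023). Their conservation law, combined with symmetry, bounds the sample complexity of a spherical harmonic below by the dimension of its own degree. That dimension can be far smaller than $M$.

Ghorbani et al. (2021) prove degree-by-degree learning on spheres of growing dimension. Misiakiewicz and Saeed (2024) prove precise error formulas under concentration assumptions. These require the trailing part of the kernel matrix, together with the ridge, to be close to a multiple of the identity. Lemma 2 applies when that matrix is badly conditioned. Tomasini et al. (2022) show that spectral predictions can fail on low-dimensional data when the ridge is small. We determine the worst case over all invariant kernels.

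Near orthogonality of clusters and multiscale singular value bounds are known for Fourier matrices with consecutive frequencies (Batenkov et al., 2021; Li, 2023). Our clusters are defined in feature space, which allows arbitrary spectra. Inequality (4) follows the usual treatment of hard-core polymer models. The first case of Lemma 3 is a level-set argument in the tradition of Halász (1977).

## 4 Examples

In both examples the top target is the constant function $\mathbf 1$, with eigenvalue $\lambda_0$. If $h\in\mathbb H$ equals $1$ on the sample, then
$$\langle\mathbf 1,\hat{\mathbf 1}\rangle=\lambda_0\,y^\top(K_n+zI)^+y\le\lambda_0\|h\|_{\mathbb H}^2.\tag{12}$$
When the right side is less than $1/2$, the error exceeds $1/4$.

### 4.1 Hypercube: Parity before the Constant

Let $m\ge3$ be odd, $J=2^{m-1}$ and $0<\lambda_0\le2$. On $\{\pm1\}^m$, let $\chi(x)=\prod_ix_i$ and
$$\mathrm k(x,x')=J\,\mathbf 1\{x=\pm x'\}+\lambda_0-1+\frac{\lambda_0}4\chi(x)\chi(x').$$
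This is a function of $x^\top x'$. Its eigenvalues are $\lambda_0$ on constants, $1$ on even functions of mean zero, $\lambda_0/4$ on $\chi$, and $0$ otherwise. Also $\kappa\asymp J$.

**Proposition 5.** For large $J$:

1. If $z=0$ and $\lambda_0=1/(4J)$, then $N(\chi)\lesssim\sqrt J$ and $N(\mathbf 1)\gtrsim J\log J$.
2. If $\lambda_0=2$ and $0\le z\le cJ$, then $N(\chi)\lesssim\sqrt{(1+z)J}$ and $N(\mathbf 1)\ge J/4$. Here $c>0$ is an absolute constant.

*Proof.* Write the residual for $\chi$ as $h=h_0+t\chi$ with $h_0$ even. Then $\langle h,\chi\rangle_{\mathbb H}=4t/\lambda_0$. If the sample contains $r\ge1$ complete antipodal pairs, (1) gives $2rt^2\le4zt/\lambda_0$. Hence
$$\mathcal E_{ge}\le2\|h\|_{\mathbb H}^2\le\frac{8t}{\lambda_0}\le\frac{16z}{\lambda_0^2r}.$$
For $2\le n\le J$, we have $\mathbb Er\asymp n^2/J$. Multinomial counts are negatively associated, so $\operatorname{Var}r\le\mathbb Er$. Both bounds on $N(\chi)$ follow from Chebyshev's inequality.

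If the sample misses an antipodal pair entirely, let $h$ equal $1-J$ on that pair and $1$ elsewhere. This function is even, has mean zero, and satisfies $\|h\|_{\mathbb H}^2=J-1$. In part 1, (12) therefore shows that learning $\mathbf 1$ requires meeting all $J$ pairs. By the coupon collector bound, this takes order $J\log J$ samples.

In part 2, let $h$ be the indicator of the pairs met by the sample. Then $\|h\|_{\mathbb H}^2\le n/J$, and (12) applies. ∎

Part 1 attains the bound $n^2\log n$. For $z\ge1$, part 2 gives $N(\mathbf 1)/N(\chi)\gtrsim\sqrt{\kappa/z}$.

**Remark.** Take $\lambda_0=2$ and $z=0$. The constant has the top eigenvalue $2$, with gap $1$. Parity has the least positive eigenvalue $1/2$, with gap $1/2$. At $n\asymp J^{2/3}$, parity has zero error with probability tending to one, while the constant has error at least $1-o(1)$.

### 4.2 Circle: A Linear Function before the Constant

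On $S^1$, consider
$$\mathrm k(\vartheta,\vartheta')=2+\cos(\vartheta-\vartheta')+2\sum_{l=1}^J\cos\big(2l(\vartheta-\vartheta')\big),$$
which is a polynomial in the inner product. Its nonzero eigenvalues are $2$ on constants, $1$ on degrees $2,4,\dots,2J$, and $1/2$ on degree one.

**Proposition 6.** For $z=0$ and $f=\sqrt2\cos\vartheta$, we have $N(f)\lesssim J^{3/4}$ and $N(\mathbf 1)\ge J/4$.

*Proof.* Let $h=f-\hat f$, with degree-one part $h_1$. By (1), $h$ vanishes on the sample and
$$\|h\|^2\le2\langle h,f\rangle_{\mathbb H}\le4\|h_1\|.$$
Also $2h_1(\vartheta)=h(\vartheta)-h(\vartheta+\pi)$, and Cauchy–Schwarz gives $\|h'\|_\infty\lesssim J^{3/2}\|h\|$.

Consider the arcs of radius $1/10$ about $0$ and $\pi/2$. For each arc, count the pairs $(i,j)$ with $\vartheta_i$ in the arc and $\vartheta_j$ within $C/n^2$ of $\vartheta_i+\pi$. This count has mean $\asymp C$ and variance $O(C+C^2/n)$. For a large constant $C$ and large $n$, both counts are positive with probability at least $1/2$.

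On that event, $|h_1|\lesssim J^{3/2}\|h\|/n^2$ at a point of each arc. These two values control $\|h_1\|$. Therefore $\|h\|\lesssim J^{3/2}/n^2$, which proves the first bound.

For the second, let $V$ be the $n\times(J+1)$ matrix with entries $e^{2il\vartheta_j}$, $0\le l\le J$. Let $P$ project onto $(\ker V)^\perp$. Since $\operatorname{Tr}P\le n$, some coordinate vector satisfies $\|Pe_l\|^2\le n/(J+1)$. Moreover $VPe_l=Ve_l$.

Take the trigonometric polynomial with coefficient vector $Pe_l$, multiply it by $e^{-2il\vartheta}$, and take the real part. The result equals $1$ on the sample, uses only even degrees up to $2J$, and has squared $\mathbb H$-norm at most $n/(J+1)$. Apply (12). ∎

Using one coordinate gives the same example on every torus.

## 5 Discussion: Limitations and Comparison

Like Liu et al. (2026), we assume noiseless labels. We order targets by the population spectrum, whereas their bound uses the kernel matrix of an optimal sample. Our examples therefore limit the ordering they infer, and do not test their inequality itself.

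Some assumption such as invariance is necessary. For a diagonal kernel on a finite set and $z=0$, the indicator of a point is learned exactly when that point is sampled, whatever its eigenvalue. With nonuniform inputs, any ordering is then possible.

The bounds on tori and spheres lose a factor $n^{\varepsilon}$. On spheres, the constants depend on the dimension and come from a compactness argument. Finally, the kernels in Section 4 are designed to be extremal. We do not claim that commonly used kernels show the same reversals.

## 6 Conclusion

For invariant kernels, eigenvalues order the sample complexities of KRR up to a power that depends on the input space. This power is $2$ on hypercubes, $4/3$ on tori, and $1$ on spheres of fixed dimension at least two. A large eigengap does not prevent the reversals. A ridge comparable to the kernel diagonal restores the order up to a logarithm on all of these spaces.

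## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Barzilai, D. and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
- Batenkov, D., Diederichs, B., Goldman, G. and Yomdin, Y. (2021). The spectral properties of Vandermonde matrices with clustered nodes. *Linear Algebra Appl.* 609.
- Bordelon, B., Canatar, A. and Pehlevan, C. (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. arXiv:2002.02561.
- Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.
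- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C. and Gabriel, F. (2020). Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lavie, I. and Ringel, Z. (2024). Demystifying spectral bias on real-world data. arXiv:2406.02663.
- Li, W. (2023). Multiscale estimates for the condition number of non-harmonic Fourier matrices. arXiv:2308.00617.
- Liu, Y., Fokoue, E., Lange, R. and Krutz, D. (2026). On kernel eigen-alignments of KRR: reconstruction and generalization. arXiv:2605.15240.
- Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
- Simon, J. B., Dickens, M., Karkada, D. and DeWeese, M. R. (2023). The eigenlearning framework: a conservation law perspective on kernel regression and wide neural networks. arXiv:2110.03922.
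- Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. AMS.
- Tomasini, U. M., Sclocchi, A. and Wyart, M. (2022). Failure and success of the spectral bias prediction for kernel ridge regression: the case of low-dimensional data. arXiv:2202.03348.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
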